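# Long Length Scales on Non-compact Symmetric Spaces: sharp bounds for kernels that need not be stationary

Claude

*Autonomous unpublished manuscript*

## Abstract

The length scale of a Gaussian process describes how slowly its samples vary. In Euclidean space it can be chosen freely, and correlations can be made to decay at a comparable distance in every dimension. On symmetric spaces of non-compact type, Azangulov, Smolensky, Terenin and Borovitskiy showed that square-integrable stationary kernels obey a ceiling on correlation, which rules out long length scales. In this work, we determine how much can be gained by allowing arbitrary kernels. Consider an irreducible space of rank $r$ with normalized metric, and a length scale $\kappa$ above an absolute constant. We prove that the least distance beyond which all correlations can be kept at most $1/2$ is $\kappa r^{3/2}$, up to absolute factors, whatever the dimension. It follows that the $\gamma$-th power of the distance, for fixed $0<\gamma<1$, embeds into Hilbert space with optimal distortion of order $r^{3\gamma/2}$. We also study unit-variance kernels that vanish beyond distance $R$, on any space of non-compact type, and find the least possible mean squared gradient, with its exact leading constant as $R\to\infty$.

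## 1. Introduction

Gaussian process models are increasingly used on hyperbolic spaces and on spaces of positive definite matrices. Azangulov et al. (2024) made stationary models on such spaces computable, and found a limitation with no Euclidean counterpart: the correlations of every square-integrable stationary kernel lie below one fixed function, the zonal spherical function $\pi^{(0)}$. No choice of hyperparameters makes such a process vary slowly.

One may try to avoid this by giving up stationarity, as log-Euclidean kernels and kernels built from learned features do. Our goal is to find out how far this can go.

Long length scales do become available, at a cost governed by the rank. On an irreducible space of rank $r$, every kernel with a large length scale $\kappa$ keeps some pair of points strongly correlated at a distance of order $\kappa r^{3/2}$, and an explicit kernel attains this order (Theorem 4). For $d\times d$ positive definite matrices, the answer is $\kappa d^{3/2}$. For compactly supported kernels, we solve a related problem with its exact asymptotic constant. As the support grows, the least mean squared gradient approaches that of a Euclidean space whose dimension is the *pseudo-dimension* of the symmetric space (Theorem 9).

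Earlier obstructions in the kernel literature mostly concern prescribed functions of the geodesic distance (Feragen et al., 2015; Li, 2026). For arbitrary kernels, the closest work comes from metric geometry. The Følner sets of Tessera (2011) yield kernels whose range is proportional to their length scale, and our construction in Section 3.2 is a quantitative version of his. Fractional powers of the distance embed into Hilbert space by Lang and Schlichenmaier (2005) and Naor and Silberman (2011). In these results the constants depend on the space. We determine that dependence, for which we know of no published lower bound that grows with the rank. The Euclidean case of our second problem was solved by Bohman (1960) and Ehm et al. (2004), and its version with homogeneous weights by Gorbachev and Ivanov (2017).

Our proofs borrow three ideas: averaging kernels over an amenable group (Aharoni et al., 1985), studying almost invariant spectral measures as in proofs of property (T) (Burger, 1991; Shalom, 1999), and inducing from a solvable subgroup as in the majorization principle of Herz (1970).

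**Notation.** Bold upright letters denote matrices. The letters $c,C$ denote positive absolute constants, which may change between occurrences, and subscripts indicate dependence on parameters. Kernels are real-valued and positive semi-definite. We write $\mathrm{SPD}(d)$ for the positive definite $d\times d$ matrices with the affine-invariant distance $\|\log(\mathbf S^{-1/2}\mathbf S'\mathbf S^{-1/2})\|_F$, and $\mathrm{SSPD}(d)$ for those of unit determinant.

### 1.1 Length Scale and Range

Let $f\sim\mathrm{GP}(0,k)$ be a process on a Riemannian manifold $X$. We call $x\mapsto f(x)$, viewed as a map into a Hilbert space of random variables, the *feature map*, and set
$$\delta_k(x,y)^2=\mathbb E|f(x)-f(y)|^2 .$$
If $k(x,x)=1$ for all $x$, we call $k$ a *correlation kernel*. In that case $\delta_k^2=2-2k$.

**Definition 1.** A correlation kernel has *length scale at least $\kappa$* if $\delta_k(x,y)\le\operatorname{dist}(x,y)/\kappa$ for all $x,y$. Its *range* is $\sup\{\operatorname{dist}(x,y):k(x,y)>1/2\}$. We denote by $\mathcal R_X(\kappa)$ the infimum of the range over all correlation kernels on $X$ with length scale at least $\kappa$.

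On the spaces we study, $\mathcal R_X(\kappa)\ge\kappa$. In Euclidean space of any dimension, the kernel $\exp(-\|x-y\|^2/2\kappa^2)$ gives $\mathcal R_X(\kappa)\le\sqrt{2\log2}\,\kappa$.

## 2. Stationary Kernels on Symmetric Spaces

We first fix the setting and collect the harmonic analysis we need.

**Assumption 2.** $X=G/H$, where $G$ is a non-compact connected semi-simple Lie group with finite center and no compact factors, and $H$ is a maximal compact subgroup. The metric is the multiple of the Killing metric for which the longest restricted root has length one.

This normalization gives hyperbolic space curvature $-1$. The space is *irreducible* if the Lie algebra $\mathfrak g$ is simple. A kernel is *stationary* if it is $G$-invariant.

Let $o=eH$, and let $G=NAH$ be the Iwasawa decomposition. Our convention is that $\mathfrak n$ is the sum of the positive root spaces $\mathfrak g_\alpha$, on which $[a,Y]=\alpha(a)Y$. The solvable group $B=NA$ acts simply transitively on $X$, so we may write $x=n(x)e^{a(x)}o$ with $a(x)\in\mathfrak a$. The *rank* is $r=\dim\mathfrak a$. Let $\rho$ be the half-sum of the positive roots with multiplicities, let $dh$ be the Haar probability measure on $H$, and put
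$$p(x)=e^{\rho(a(x))},\qquad \pi^{(\lambda)}(x)=\int_H e^{(i\lambda+\rho)(a(hx))}\,dh .$$
Then $p(bx)=p(bo)p(x)$ for $b\in B$. With $\Sigma_0^+$ the set of indivisible positive roots, put
$$w(\lambda)=\prod_{\alpha\in\Sigma_0^+}\langle\alpha,\lambda\rangle^2,\qquad D=r+2|\Sigma_0^+| .$$
The integer $D$ is the pseudo-dimension (Cowling et al., 1993).

**Result 3.** With Lebesgue measure on $\mathfrak a^*$ suitably normalized, the following hold.

(a) If $F$ is continuous on $G$ and $F(bg)=p(bo)^2F(g)$ for $b\in B$, then $\int_HF(hg)\,dh$ does not depend on $g$. In particular, $\int_Hp(hx)^2dh=1$.

(b) For real $\lambda$, $\Delta\pi^{(\lambda)}=-(\|\lambda\|^2+\|\rho\|^2)\pi^{(\lambda)}$. For complex $\lambda$, $|\pi^{(\lambda)}(x)|\le e^{\|\operatorname{Im}\lambda\|\operatorname{dist}(x,o)}\pi^{(0)}(x)$.

(c) The Plancherel density, which is proportional to the inverse squared modulus of Harish-Chandra's $c$-function, has the form $w\beta$. Here $\beta$ is smooth, even and positive, $\beta(0)=1$, and $\beta$ and $1/\beta$ grow at most polynomially. If $G$ is a complex group, then $\beta\equiv1$.

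(d) If $k$ is a continuous stationary correlation kernel with $k(\cdot,o)$ compactly supported, its spherical transform $\hat k(\lambda)=\int_Xk(x,o)\pi^{(-\lambda)}(x)\,dx$ is nonnegative on $\mathfrak a^*$. Its *spectral measure* $d\mu_k=\hat k\,w\beta\,d\lambda$ is a probability measure, and $k(x,o)=\int\pi^{(\lambda)}(x)\,d\mu_k(\lambda)$.

(e) The Fourier transform of a smooth radial function supported in the ball of radius $R$ in $\mathfrak a$ is the spherical transform of a smooth $H$-invariant function supported in the ball of radius $R$ in $X$.

*Proof.* See Helgason (2000, Chapter I, §5 and Chapter IV, §§4–7) and Gangolli and Varadarajan (1988). Part (c) follows from the Gindikin–Karpelevich formula, using $\Gamma(iz)=\Gamma(1+iz)/(iz)$ and Stirling's formula. ∎

Let $M_t$ denote averaging over the points at distance $t$ from $o$, with uniformly distributed direction. By (b), as $t\to0$,
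$$M_t\pi^{(\lambda)}=1-\frac{\|\lambda\|^2+\|\rho\|^2}{2\dim X}\,t^2+o(t^2).\tag{1}$$
The ceiling $k(x,o)\le\pi^{(0)}(x)$ of Azangulov et al. (2024, Section 5.3.1) therefore limits square-integrable stationary correlation kernels to $\kappa\le\sqrt{\dim X}/\|\rho\|$. If $X$ is irreducible and $r\ge2$, dropping square-integrability is of little help. By property (T), a stationary correlation kernel with large enough length scale exceeds $1/2$ everywhere (Bekka et al., 2008, Chapter 1). We thus turn to arbitrary kernels.

## 3. Kernels With Long Length Scales

Our main result is the following.

**Theorem 4.** Let $X$ be an irreducible space of rank $r$ satisfying Assumption 2. Then
$$c\,\kappa r^{3/2}\le\mathcal R_X(\kappa)\le C\kappa r^{3/2}\qquad\text{for all }\kappa\ge C .$$
The upper bound holds for every $\kappa>0$. For $\kappa\le c$, it improves to $\mathcal R_X(\kappa)\le C\kappa$.

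*Proof.* This follows from Theorem 5 and Proposition 7 below, see Appendix B. ∎

### 3.1 A Lower Bound for All Kernels

The lower bound needs neither constant variance nor differentiability.

**Theorem 5.** Let $X$ be as in Theorem 4, let $0<\gamma\le1$, and let $k$ be any kernel with $\delta_k\le\operatorname{dist}^\gamma$. For every $t>0$, there are $x,y\in X$ with
$$\operatorname{dist}(x,y)\ge t,\qquad \delta_k(x,y)\le C_\gamma\big(1+t/r^{3/2}\big)^\gamma .$$

*Proof.* Appendix B. ∎

A space of large rank contains a scaled copy of $\mathrm{SSPD}(r)$, so the essential case is that of matrices.

**Proposition 6.** Let $0<\gamma\le1$, $d\ge90$ and $\kappa\ge C_\gamma$. Let $k$ be a correlation kernel on $\mathrm{SPD}(d)$ with $\delta_k\le(\operatorname{dist}/\kappa)^\gamma$. Then there are matrices $\mathbf S,\mathbf S'$ of equal determinant such that $\operatorname{dist}(\mathbf S,\mathbf S')\ge c_\gamma\kappa d^{3/2}$ and $k(\mathbf S,\mathbf S')>1/2$.

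*Proof.* Appendix B. ∎

The idea is as follows. After averaging, the restriction of $k$ to an abelian group of block triangular matrices is the characteristic function of a random matrix. A long length scale makes the law of this matrix nearly invariant under triangular row operations. This forces each row to be, typically, $e^{c\kappa}$ times longer than the one before it. The last rows cannot be large, so the first third of the rows have size $e^{-c\kappa d}$. The kernel therefore cannot detect $d/3$ simultaneous shears of size $e^{c\kappa d}$, which move a point by a distance of order $\kappa d\cdot\sqrt d$.

### 3.2 A Matching Construction

We start from a stationary kernel $k_0$ whose length scale and range are both of order one. It is the Bhattacharyya kernel between centered Gaussian densities (see Jebara et al., 2004), pulled back to $X$. Appendix A shows that, for an absolute constant $L\ge1$,
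$$e^{-L^2\operatorname{dist}(x,y)^2/2}\le k_0(x,y)\le\cosh\big(\operatorname{dist}(x,y)/2\big)^{-1/2}.\tag{2}$$
We then move both arguments deep into a Weyl chamber before comparing them. Let $\alpha_1,\dots,\alpha_r$ be the simple roots and let $t=(5+L)\kappa$. Define $\psi:\mathfrak a\to[0,\infty)$ by $\|\psi\|_{L^2}=1$ and
$$\psi(a)\propto\prod_{i=1}^r\big|\sin(\pi\alpha_i(a)/t)\big|\,\mathbb 1\{t\le\alpha_i(a)\le2t\}.$$

**Proposition 7.** For $X$ as in Theorem 4 and every $\kappa>0$,
$$k(x,y)=\int_{\mathfrak a}\psi(a-a(x))\,\psi(a-a(y))\,k_0\big(n(x)e^ao,\;n(y)e^ao\big)\,da\tag{3}$$
is a correlation kernel with length scale at least $\kappa$ and range at most $C\kappa r^{3/2}+5$.

*Proof.* Appendix B. ∎

### 3.3 Fractional Brownian Fields

A fractional Brownian field with Hurst index $\gamma$ is a Gaussian process with $\delta_k=\operatorname{dist}^\gamma$. Our bounds determine how closely one can be imitated. Let $\Lambda_\gamma(X)$ be the infimum of all $\Lambda$ for which some kernel satisfies $\operatorname{dist}^\gamma/\Lambda\le\delta_k\le\operatorname{dist}^\gamma$. Equivalently, this is the least distortion with which $(X,\operatorname{dist}^\gamma)$ embeds into Hilbert space.

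**Corollary 8.** For $X$ as in Theorem 4 and $0<\gamma<1$, we have $c_\gamma r^{3\gamma/2}\le\Lambda_\gamma(X)\le C_\gamma r^{3\gamma/2}$.

*Proof.* The lower bound is Theorem 5 with $t=r^{3/2}$. For the upper bound, we sum over scales as in Assouad (1983). Take independent unit-variance processes $f_j$, $j\in\mathbb Z$, with length scale at least $2^j$ and range at most $C2^jr^{3/2}$. Put $f=\sum_j2^{j\gamma}(f_j-f_j(o))$. At distance $t$, its mean squared increment is at most $\sum_j4^{j\gamma}\min(4,4^{-j}t^2)\le C_\gamma t^{2\gamma}$. The largest $j$ with $C2^jr^{3/2}<t$ alone contributes at least $4^{j\gamma}\ge(t/2Cr^{3/2})^{2\gamma}$. Rescaling $f$ finishes the proof. ∎

## 4. Compactly Supported Kernels

We now require correlations to vanish exactly at long distances, as is done to obtain sparse kernel matrices. For a correlation kernel with continuously differentiable feature map, define the *energy*
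$$\mathcal E(k)=\sup_{x\in X}\mathbb E\|\nabla f(x)\|^2 .$$
Let $\mathcal E_X(R)$ be the infimum of $\mathcal E(k)$ over all such kernels that vanish whenever $\operatorname{dist}(x,y)\ge R$. By (1) and the ceiling, stationary kernels in this class have energy at least $\|\rho\|^2$, however large $R$ is. Let $j_\nu$ denote the first positive zero of the Bessel function $J_\nu$.

**Theorem 9.** Let $X$ satisfy Assumption 2. Then $\mathcal E_X(R)\ge4j_{D/2-1}^2/(R+C_X)^2$ for all $R>0$, and
$$\lim_{R\to\infty}R^2\,\mathcal E_X(R)=4j_{D/2-1}^2 .$$
If $G$ is a complex group, then $\mathcal E_X(R)=4j_{D/2-1}^2/R^2$ for every $R>0$.

*Proof.* Appendix B. ∎

The proof passes between stationary and arbitrary kernels in both directions. First, a reweighting removes exactly $\|\rho\|^2$ from the energy of a stationary moving average.

**Proposition 10.** Let $q(x,z)$ be real, smooth and $G$-invariant, vanish for $\operatorname{dist}(x,z)\ge R/2$, and satisfy $\int_Xq(o,z)^2dz=1$. Then
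$$k_q(x,y)=\int_Xq(x,z)q(y,z)\,dz,\qquad k_q'(x,y)=\int_Xq(x,z)q(y,z)\frac{p(z)^2}{p(x)p(y)}\,dz$$
are correlation kernels vanishing at distances at least $R$, and $\mathcal E(k_q')=\mathcal E(k_q)-\|\rho\|^2$.

*Proof.* Appendix B. ∎

Conversely, no kernel saves more. Note that $\|\lambda\|^2$ below is the symbol of the shifted Laplacian $-\Delta-\|\rho\|^2$.

**Proposition 11.** Let $k$ be a correlation kernel of finite energy vanishing at distances at least $R$. Then there is a continuous stationary correlation kernel $\tilde k$, also vanishing at these distances, with $\int\|\lambda\|^2d\mu_{\tilde k}(\lambda)\le\mathcal E(k)$.

*Proof.* Appendix B. ∎

This reduces the lower bound to a Euclidean inequality.

**Result 12.** If $F\ge0$ is integrable on $\mathbb R^D$, and $\int F(z)e^{i\langle z,u\rangle}dz=0$ for $\|u\|\ge R$, then $\int\|z\|^2F(z)\,dz\ge4j_{D/2-1}^2R^{-2}\int F(z)\,dz$.

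*Proof.* Ehm et al. (2004). ∎

## 5. Examples

### 5.1 Hyperbolic Space

For $\mathbb H_n$, we have $r=1$ and $D=3$. Every length scale $\kappa$ is thus available with range at most $C\kappa$, uniformly in $n$. Since $j_{1/2}=\pi$, we have $R^2\mathcal E_{\mathbb H_n}(R)\to4\pi^2$ for each fixed $n\ge2$. For $n=3$, where $G=\mathrm{SL}(2,\mathbb C)$, equality holds for all $R$. The corresponding constant for $\mathbb R^n$ grows like $n^2$.

### 5.2 Symmetric Positive Definite Matrices

**Corollary 13.** For $d\ge2$ and $\kappa\ge C$, we have $c\,\kappa d^{3/2}\le\mathcal R_{\mathrm{SPD}(d)}(\kappa)\le C\kappa d^{3/2}$.

*Proof.* $\mathrm{SPD}(d)$ is the Riemannian product $\mathbb R\times\mathrm{SSPD}(d)$. The second factor is irreducible of rank $d-1$, and its distance is $\sqrt2$ times the normalized one. The lower bound follows from Theorem 4 by restriction. For the upper bound, multiply by a squared exponential kernel on $\mathbb R$, and use $1-k_1k_2\le(1-k_1)+(1-k_2)$. ∎

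In terms of the dimension $n=d(d+1)/2$, the ratio of range to length scale has order $n^{3/4}$. This exceeds the ratio for every $n$-dimensional normed space, which is $O(n^{1/2})$ by John's theorem.

For $\mathrm{SSPD}(d)$, the pseudo-dimension is $d^2-1$. The constant in Theorem 9 is therefore asymptotic to $d^4$ for large $d$, four times that of a Euclidean space of the same dimension.

## 6. Conclusion

The ceiling on stationary correlations can be removed by giving up stationarity, and we have found the cost of doing so. On irreducible spaces, a long length scale inflates the range by a factor of order $r^{3/2}$, and no construction avoids this. For compactly supported kernels, the asymptotic cost is set exactly by the pseudo-dimension. Our lower bounds concern the worst case over the whole space, so kernels adapted to a small region may do better there. We have not determined the constants in Theorem 4, nor the behavior of the range for $\kappa$ between its two regimes.

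## Appendix A. Additional Details on Irreducible Spaces

We use the classification of symmetric spaces only through the next lemma.

**Lemma 14.** There is an absolute constant $L\ge1$ such that, for every $X$ as in Theorem 4:

(i) If $|\alpha_i(a)|\le1$ for all simple roots, then $\|a\|\le Lr^{3/2}$.

(ii) $X$ embeds equivariantly into some $\mathrm{SPD}(d')$, with all distances multiplied by one factor $s_1\in[1,L]$.

(iii) If $r\ge9$, then $\mathrm{SSPD}(r)$ embeds into $X$, with all distances multiplied by one factor $s_2\in[1/\sqrt2,1]$.

*Proof.* We use Knapp (2002, Chapter VI). Let $\theta$ be the Cartan involution. A faithful real representation $\tau$ of $\mathfrak g$ with $\tau(\theta Y)=-\tau(Y)^\top$ defines an equivariant embedding $go\mapsto\tau(g)\tau(g)^\top$. By irreducibility it multiplies distances by a constant, namely $s_1=2\|\tau(a)\|_F/\|a\|$ for any nonzero $a\in\mathfrak a$. The adjoint representation gives $s_1\ge2$. There are finitely many exceptional spaces, all of rank at most $8$, so we may assume that $\mathfrak g$ is classical.

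In the defining representation, the nonzero weights are coordinates $e_i$, or $\pm e_i$, each of real multiplicity at most $4$. In type $A$ there are $r+1$ coordinates summing to zero, and otherwise there are $r$. The roots are among $\pm e_i\pm e_j$, $\pm e_i$ and $\pm2e_i$. Our normalization thus reads $\|a\|^2=\vartheta\sum_ie_i(a)^2$ with $\vartheta\in\{1,2,4\}$. Hence $1\le s_1^2\le32$, proving (ii).

The simple roots are the differences $e_i-e_{i+1}$, together, outside type $A$, with one of $e_r$, $2e_r$, $e_{r-1}+e_r$. The hypothesis of (i) gives $|e_i(a)|\le r$ for all $i$, so $\|a\|\le2r\sqrt{r+1}$.

For (iii), let $\alpha_i=e_i-e_{i+1}$ for $i<r$. Choose $E_i\in\mathfrak g_{\alpha_i}$ and $F_i=-\theta E_i$, scaled so that $[E_i,F_i]$ is the coroot of $\alpha_i$ (Knapp, 2002, Proposition 6.52). For $i\ne j$, neither $\alpha_i-\alpha_j$ nor $2\alpha_i+\alpha_j$ is a root, and $\alpha_i+\alpha_j$ is not a root if $|i-j|\ge2$. These elements therefore satisfy the Serre relations, and generate a copy of $\mathfrak{sl}(r,\mathbb R)$ on which $\theta$ is negative transposition. Its orbit through $o$ is a totally geodesic, hence convex, scaled copy of $\mathrm{SSPD}(r)$. The coroot of $\alpha_1$ has length $\sqrt{2\vartheta}$ in $X$ and $2\sqrt2$ in $\mathrm{SSPD}(r)$. Thus $s_2=\sqrt\vartheta/2$, where now $\vartheta\in\{2,4\}$. ∎

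We can now verify (2). The $L^2$ inner product of the square roots of the densities of $\mathrm N(0,\mathbf S)$ and $\mathrm N(0,\mathbf S')$ equals $\prod_i\cosh(t_i/2)^{-1/2}$, where $e^{t_i}$ are the eigenvalues of $\mathbf S^{-1}\mathbf S'$. The function $u\mapsto\log\cosh\sqrt u$ is concave, vanishes at zero, and is at most $u/2$. Hence, with $t^2=\sum_it_i^2$, this stationary kernel lies between $e^{-t^2/16}$ and $\cosh(t/2)^{-1/2}$. Its pullback $k_0$ under Lemma 14(ii) satisfies (2). In particular, $\delta_{k_0}\le L\operatorname{dist}$.

## Appendix B. Proofs

Both lower bounds begin by making the kernel invariant under a solvable group.

**Lemma 15.** Let a connected solvable Lie group $B$ act simply transitively and isometrically on a Riemannian manifold. Let $k$ be a correlation kernel with $\delta_k\le(\operatorname{dist}/\kappa)^\gamma$. Then there is a $B$-invariant correlation kernel $\bar k$ with
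$$\inf_{b\in B}k(bx,by)\le\bar k(x,y)\le\sup_{b\in B}k(bx,by).\tag{4}$$
If $k$ has finite energy, then $\mathcal E(\bar k)\le\mathcal E(k)$.

*Proof.* Since $B$ is amenable, Reiter's condition provides probability measures $\nu_j$ on $B$ that are asymptotically invariant, in total variation, under each right translation. The kernels $\int k(bx,by)\,d\nu_j(b)$ are equicontinuous. Any subsequential limit $\bar k$ is $B$-invariant and satisfies (4).

Suppose now that $k$ has finite energy, with feature map $\Phi$. Fix a point $o$, and choose $Y_i$ in the Lie algebra of $B$ that induce an orthonormal basis of the tangent space at $o$. The functions $\epsilon_i(b)=\|\partial_s\Phi(be^{sY_i}o)|_{s=0}\|^2$ sum to at most $\mathcal E(k)$, and
$$\delta_k(be^{tY_i}o,bo)^2\le t\int_0^t\epsilon_i(be^{sY_i})\,ds .$$
Integrate against $\nu_j$ and sum over $i$. Asymptotic invariance and dominated convergence give $\sum_i\delta_{\bar k}(e^{tY_i}o,o)^2\le t^2\mathcal E(k)$. The feature map of $\bar k$ is Lipschitz, so it is differentiable almost everywhere by Rademacher's theorem for Hilbert-valued maps. It is equivariant under a strongly continuous orthogonal representation of $B$, so it is continuously differentiable everywhere. Dividing by $t^2$ and letting $t\to0$ gives the claim. ∎

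**Proof of Proposition 6.** Let $m=\lfloor d/3\rfloor\ge30$. Padding with an identity block embeds $\mathrm{SPD}(3m)$ isometrically, so we may assume $d=3m$. Set
$$\varepsilon=\tfrac1{30},\qquad\eta=\tfrac\kappa2(\varepsilon/4)^{1/\gamma},\qquad T=\varepsilon\eta m .$$
We take $\kappa$ so large, depending only on $\gamma$, that
$$7\kappa^{-\gamma/2}\le\varepsilon/2,\qquad\gamma\varepsilon^2\eta\ge28.\tag{5}$$

*Step 1: an almost invariant random matrix.* Let $B$ be the group of upper triangular matrices with positive diagonal, acting by $\mathbf S\mapsto b\mathbf Sb^\top$. Put $|b|=\operatorname{dist}(bb^\top,\mathbf I)$. For strictly upper triangular $\mathbf Y$, the orbit of $\mathbf I$ under $e^{s\mathbf Y}$ has constant speed $\|\mathbf Y+\mathbf Y^\top\|_F$. Therefore
$$|e^{\mathbf Y}|\le\sqrt2\,\|\mathbf Y\|_F.\tag{6}$$

Take $\bar k$ from Lemma 15. The function $\phi(b)=\bar k(bb^\top,\mathbf I)$ is continuous and positive definite on $B$. Hence $\phi(b)=\langle\tau(b)v,v\rangle$ for a continuous unitary representation $\tau$ and a unit vector $v$. By (4), $\|\tau(b)v-v\|\le(|b|/\kappa)^\gamma$.

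Consider the abelian subgroup consisting of the matrices
$$U(\mathbf A)=\begin{pmatrix}\mathbf I_{2m}&\mathbf A\\0&\mathbf I_m\end{pmatrix},\qquad\mathbf A\in\mathbb R^{2m\times m}.$$
By the spectral theorem, $\tau(U(\mathbf A))=\int e^{i\langle\mathbf A,\boldsymbol\Xi\rangle}d\Pi(\boldsymbol\Xi)$ for a projection-valued measure $\Pi$ on $\mathbb R^{2m\times m}$. Regard $\boldsymbol\Xi$ as a random matrix with law $\mathbb P(\boldsymbol\Xi\in\mathcal U)=\|\Pi(\mathcal U)v\|^2$. Since $\phi$ is real, $\phi(U(\mathbf A))=\mathbb E\cos\langle\mathbf A,\boldsymbol\Xi\rangle$.

Let $b$ be a $2m\times2m$ upper triangular matrix with positive diagonal, viewed as the element $\operatorname{diag}(b,\mathbf I_m)$ of $B$. Then $bU(\mathbf A)b^{-1}=U(b\mathbf A)$. Uniqueness of $\Pi$ gives $\mathbb P(b^\top\boldsymbol\Xi\in\mathcal U)=\|\Pi(\mathcal U)\tau(b)^{-1}v\|^2$. Consequently, for every Borel set $\mathcal U$,
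$$\big|\mathbb P(b^\top\boldsymbol\Xi\in\mathcal U)-\mathbb P(\boldsymbol\Xi\in\mathcal U)\big|\le2(|b|/\kappa)^\gamma.\tag{7}$$
Denote the rows of $\boldsymbol\Xi$ by $\xi_1,\dots,\xi_{2m}$, and put $\ell_i=\log\|\xi_i\|\in[-\infty,\infty)$.

*Step 2: a row is rarely shorter than an earlier one.* We claim that
$$\mathbb P\big(\|\xi_j\|<s\|\xi_i\|\big)\le7(s/\kappa)^{\gamma/2}\qquad\text{for }i<j,\ s>0.\tag{8}$$
We may assume $s\le\kappa$. Call the probability $P$, and let $M=\lceil(\kappa/s)^{1/2}\rceil$. By the triangle inequality, the events
$$\big\{\|\xi_j+2ls\,\xi_i\|<s\|\xi_i\|\big\},\qquad l=0,\dots,M-1,$$
are disjoint. Let $b$ be the identity with an extra entry $2ls$ in position $(i,j)$. Multiplication by $b^\top$ adds $2ls\,\xi_i$ to row $j$, and $|b|\le3ls\le3\sqrt{s\kappa}$ by (6). By (7), each of these events has probability at least $P-6(s/\kappa)^{\gamma/2}$. Thus $P\le1/M+6(s/\kappa)^{\gamma/2}$, which implies (8).

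*Step 3: it is usually much longer.* Let $b$ be diagonal, with $e^{-\eta}$ in position $i+1$ and ones elsewhere, so that $|b|=2\eta$. By (7), (8) with $s=1$, and (5),
$$\mathbb P(\ell_{i+1}<\ell_i+\eta)\le7\kappa^{-\gamma/2}+2(2\eta/\kappa)^\gamma\le\varepsilon.\tag{9}$$

*Step 4: no row is very long.* Let $\mathbf A$ have $i$-th row $z\sim\mathrm N(0,\mathbf I_m/m)$ and all other rows zero. By (6), $1-\phi(U(\mathbf A))\le\frac12(2\|z\|^2/\kappa^2)^\gamma$. Averaging over $z$ and applying Jensen's inequality gives
$$\mathbb E\big(1-e^{-\|\xi_i\|^2/2m}\big)\le\kappa^{-2\gamma}.$$
By (5), $T\ge m$. Hence
$$\mathbb P(\ell_i>T)\le\mathbb P(\|\xi_i\|>\sqrt m)\le3\kappa^{-2\gamma}\le\varepsilon.\tag{10}$$

*Step 5: some row is very short.* Let $Z_i$ be $\ell_i$ clipped to the interval $[-T,T+\eta]$. Pointwise,
$$Z_{i+1}-Z_i\ge\eta\,\mathbb 1\{|\ell_i|\le T,\ \ell_{i+1}\ge\ell_i+\eta\}-(Z_i-Z_{i+1})_+ .$$
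For $u>0$, the event $Z_i-Z_{i+1}>u$ implies $\|\xi_{i+1}\|<e^{-u}\|\xi_i\|$. Integrating (8) over $u$ and using (5),
$$\mathbb E(Z_i-Z_{i+1})_+\le14\kappa^{-\gamma/2}/\gamma\le\varepsilon\eta .$$
With (9), this yields $\mathbb E(Z_{i+1}-Z_i)\ge\eta\big(\mathbb P(|\ell_i|\le T)-2\varepsilon\big)$. Sum over $i=m,\dots,2m-1$. The left side telescopes to at most $2T+\eta$. So some $i\ge m$ satisfies
$$\mathbb P(|\ell_i|\le T)\le2\varepsilon+\frac{2T+\eta}{m\eta}\le5\varepsilon .$$
For this $i$, (10) gives $\mathbb P(\ell_i\ge-T)\le6\varepsilon$.

*Step 6: two distant, correlated points.* By (8), the probability that $\|\xi_l\|>e^{T/2}\|\xi_i\|$ for some $l\le m$ is at most
$$7me^{-\gamma T/4}\le\frac{28m}{\gamma T}\le\varepsilon .$$
With probability at least $1-7\varepsilon$, therefore, all of $\xi_1,\dots,\xi_m$ have norm at most $e^{-T/2}$. Let $\mathbf A$ have upper block $e^{T/4}\mathbf I_m$ and lower block zero. On this event, $|\langle\mathbf A,\boldsymbol\Xi\rangle|\le me^{-T/4}\le\varepsilon$. Hence
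$$\phi(U(\mathbf A))\ge1-14\varepsilon-\varepsilon^2/2>1/2 .$$

After permuting coordinates, $U=U(\mathbf A)$ is the direct sum of $\mathbf I_m$ and $m$ shears of size $2\times2$, each with a singular value of at least $e^{T/4}$. Thus
$$|U|\ge\sqrt m\,T/2\ge c_\gamma\kappa d^{3/2}.$$
By (4), there is $b\in B$ with $k(bUU^\top b^\top,bb^\top)>1/2$. These two matrices have equal determinant and lie at distance $|U|$. ∎

**Proof of Theorem 5.** If $r<90$, any pair at distance $t$ will do. Otherwise, take the constants of Proposition 6 and set
$$\kappa=\max\Big(C_\gamma,\ \frac{\sqrt2\,t}{c_\gamma r^{3/2}}\Big),\qquad k'=\exp\big(-\delta_k^2/2\kappa^{2\gamma}\big).$$
Being a squared exponential of a Hilbert space distance, $k'$ is a correlation kernel, and $\delta_{k'}\le(\operatorname{dist}/\kappa)^\gamma$.

The map $\mathbf S\mapsto\mathbf S/(\det\mathbf S)^{1/r}$ from $\mathrm{SPD}(r)$ to $\mathrm{SSPD}(r)$ is $1$-Lipschitz, and preserves distances between matrices of equal determinant. Compose it with the embedding of Lemma 14(iii), pull back $k'$, and apply Proposition 6. We obtain $x,y\in X$ with $\operatorname{dist}(x,y)\ge c_\gamma\kappa r^{3/2}/\sqrt2\ge t$ and $k'(x,y)>1/2$. The latter means $\delta_k(x,y)<\sqrt{2\log2}\,\kappa^\gamma$, as required. ∎

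**Proof of Proposition 7.** Let $\Phi_0$ be the feature map of $k_0$. Then (3) is the inner product of the vector-valued functions
$$\Phi(x):a\mapsto\psi(a-a(x))\,\Phi_0(n(x)e^ao),$$
which have unit $L^2$ norm. So $k$ is a correlation kernel. For $b=n'e^{a'}$, we have $a(bx)=a(x)+a'$ and $n(bx)e^{a+a'}=b\,n(x)e^a$. Hence $k$ is $B$-invariant.

We next bound the increments of $\psi$. The Gram matrix of the simple roots has the form $\mathbf D-\mathbf O$, where $\mathbf D\preceq\mathbf I$ is diagonal and $\mathbf O$ has nonnegative entries. Since it is positive definite, $-u^\top\mathbf Ou\le|u|^\top\mathbf O|u|\le u^\top\mathbf Du$, with absolute values taken entrywise. Its norm is therefore at most $2$. For $V\in\mathfrak a$, the product form of $\psi$ then gives
$$\|\psi(\cdot-V)-\psi\|_{L^2}^2\le\|\partial_V\psi\|_{L^2}^2=\frac{\pi^2}{t^2}\sum_i\alpha_i(V)^2\le\frac{25\|V\|^2}{t^2}.$$

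Identify $\mathfrak n\oplus\mathfrak a$ with the tangent space at $o$, where $\mathfrak a$ and the root spaces are mutually orthogonal. On the support of $\psi$, every positive root is at least $t$. For such $a$ and $Y\in\mathfrak n$,
$$\operatorname{dist}(e^Ye^ao,e^ao)\le\|\operatorname{Ad}(e^{-a})Y\|\le e^{-t}\|Y\|\le\|Y\|/t .$$
For $x=e^Ye^Vo$, the triangle inequality now gives
$$\delta_k(x,o)\le\frac{5\|V\|+L\|Y\|}t\le\frac{(\|V\|^2+\|Y\|^2)^{1/2}}\kappa .$$
The last numerator is asymptotic to $\operatorname{dist}(x,o)$ as $x\to o$. Using $B$-invariance and subdividing geodesics, we obtain $\delta_k\le\operatorname{dist}/\kappa$.

Finally, where the integrand of (3) is nonzero, Lemma 14(i) gives $\operatorname{dist}(x,n(x)e^ao)=\|a-a(x)\|\le2Ltr^{3/2}$, and likewise for $y$. If $\operatorname{dist}(x,y)\ge4Ltr^{3/2}+5$, the arguments of $k_0$ are at distance at least $5$. Then (2) and the Cauchy–Schwarz inequality give $k(x,y)\le\cosh(5/2)^{-1/2}<1/2$. ∎

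**Proof of Theorem 4.** Suppose $k$ has length scale at least $\kappa$, and let $C_1$ be the constant of Theorem 5 for $\gamma=1$. Apply that theorem to $\kappa^2k$ with $t=\kappa r^{3/2}/3C_1$. If $\kappa\ge3C_1$, the resulting pair has $\delta_k\le2/3$, so $k>1/2$ there. This proves the lower bound.

For $\kappa\ge1/L$, the upper bound is Proposition 7. For $\kappa\le1/L$, take the pointwise power $k_0^M$ with $M=\lfloor(L\kappa)^{-2}\rfloor$. By (2), it has length scale at least $\kappa$ and is at most $(1+M\operatorname{dist}^2/8)^{-1/2}$. Its range is thus at most $\sqrt{24/M}\le7L\kappa$. ∎

**Proof of Proposition 10.** The claim about supports is immediate, and $k_q$ has unit variance by invariance. The kernel $k_q'$ has the smooth feature map $\Phi(x)=q(x,\cdot)p(\cdot)/p(x)\in L^2(X)$. It is $B$-invariant because $p(bx)=p(bo)p(x)$, so it suffices to compute at $o$.

By Result 3(a), the weight $p(z)^2$ does not change the integral of an $H$-invariant function of $z$. Applied to $q(o,z)^2$, this gives $\|\Phi\|\equiv1$. Applied to $\|\nabla_xq(o,z)\|^2$, it gives $\|\nabla(p\Phi)(o)\|^2=\mathcal E(k_q)$. Since $\|\Phi\|\equiv1$, the derivatives of $\Phi$ are orthogonal to $\Phi$. Therefore
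$$\mathcal E(k_q)=\|\nabla p(o)\|^2+\|\nabla\Phi(o)\|^2=\|\rho\|^2+\mathcal E(k_q').\qquad∎$$

**Proof of Proposition 11.** Finite energy implies $\delta_k\le\mathcal E(k)^{1/2}\operatorname{dist}$, so Lemma 15 applies with $B=NA$. Define
$$\tilde k(x,y)=\int_Hp(hx)\,p(hy)\,\bar k(hx,hy)\,dh .$$
This is a continuous kernel, and by (4) it vanishes at distances at least $R$. Result 3(a), applied to $F(g)=p(gx)p(gy)\bar k(gx,gy)$, shows that it is stationary. Also $\tilde k(o,o)=1$, and
$$\pi^{(0)}(x)-\tilde k(x,o)=\frac12\int_Hp(hx)\,\delta_{\bar k}(hx,o)^2\,dh .$$
Apply $M_t$ to both sides. By Result 3(d) and differentiability of the feature map of $\bar k$,
$$\int M_t\big(\pi^{(0)}-\operatorname{Re}\pi^{(\lambda)}\big)\,d\mu_{\tilde k}(\lambda)=\frac{\mathcal E(\bar k)}{2\dim X}\,t^2+o(t^2).$$
The integrand is nonnegative by Result 3(b). Dividing by $t^2$ and using (1) and Fatou's lemma, we get $\int\|\lambda\|^2d\mu_{\tilde k}\le\mathcal E(\bar k)\le\mathcal E(k)$. ∎

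**Proof of Theorem 9.** Write $J=4j_{D/2-1}^2$. Say that an entire function has *type $R$* if it is bounded by a multiple of $e^{R\|\operatorname{Im}\lambda\|}$.

*Lower bound.* We first find a function $\chi$, of some type $R_0$ depending only on $X$, such that on $\mathfrak a^*$
$$0\le\chi\le\beta,\qquad\chi\ge(1-C_X\|\lambda\|^2)\beta.\tag{11}$$
Let $\chi_0$ be the squared characteristic function of a smooth, even, compactly supported probability density. It decays rapidly and attains its maximum $1$ only at the origin, where the maximum is non-degenerate. Hence $\chi_0\le(1+c_X\|\lambda\|^2)^{-1}$. By Result 3(c), $\beta\ge(1+c_X\|\lambda\|^2)^{-M}$ for some positive integer $M$. Take $\chi=\chi_0^M$. The last inequality in (11) holds because $\chi/\beta$ is nonnegative, smooth, even, and equal to $1$ at the origin. If $G$ is complex, take instead $\chi=1$ and $R_0=C_X=0$.

Let $k$ have energy $\mathcal E<\infty$ and vanish at distances at least $R$. Take $\tilde k$ from Proposition 11, and let $F$ be its spherical transform multiplied by $\chi$. By Result 3(b,d), $F$ has type $R+R_0$ and is nonnegative on $\mathfrak a^*$. By (11),
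$$\int\|\lambda\|^2Fw\,d\lambda\le\mathcal E,\qquad1-C_X\mathcal E\le\int Fw\,d\lambda\le1 .$$
Put $F_0(t)=\int_{\|\omega\|=1}F(t\omega)w(\omega)\,d\omega$, an even function of type $R+R_0$. Since $w$ is homogeneous of degree $D-r$,
$$\int_{\mathfrak a^*}\|\lambda\|^lFw\,d\lambda=\int_0^\infty t^lF_0(t)\,t^{D-1}dt,\qquad l=0,2 .$$
Up to a common factor, these are the mass and second moment of $z\mapsto F_0(\|z\|)$ on $\mathbb R^D$. This function also has type $R+R_0$, because $F_0$ is even and $|\operatorname{Im}\sqrt{z^\top z}|\le\|\operatorname{Im}z\|$ on $\mathbb C^D$. By the Paley–Wiener–Schwartz theorem, its Fourier transform is supported in the ball of radius $R+R_0$. Result 12 gives $\mathcal E\ge J(1-C_X\mathcal E)/(R+R_0)^2$, that is,
$$\mathcal E\ge\frac J{(R+R_0)^2+C_XJ}.$$
This proves the lower bound in both the general and the complex case.

*Upper bound.* Let $u\ne0$ be real, smooth, radial, and compactly supported in the open unit ball of $\mathbb R^D$, with Fourier transform $\Psi(\|z\|)$. Since $r\le D$, the function $\Psi(R\|\lambda\|/2)$ on $\mathfrak a^*$ is the Fourier transform of a smooth radial function supported in the ball of radius $R/2$, namely a rescaled marginal of $u$. By Result 3(e), it is the spherical transform of a multiple of a function $q$ as in Proposition 10. This $q$ is real because its transform is real and even.

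The spherical transform of $k_q$ is proportional to $\Psi(R\|\lambda\|/2)^2$, and $\mathcal E(k_q)=-\Delta k_q(\cdot,o)|_o=\int(\|\lambda\|^2+\|\rho\|^2)\,d\mu_{k_q}$. Proposition 10 and a change of variables give
$$\mathcal E_X(R)\le\mathcal E(k_q')=\frac4{R^2}\cdot\frac{\int\|\lambda\|^2\,\Psi(\|\lambda\|)^2w(\lambda)\beta(2\lambda/R)\,d\lambda}{\int\Psi(\|\lambda\|)^2w(\lambda)\beta(2\lambda/R)\,d\lambda}.$$
By dominated convergence, polar coordinates and Plancherel's theorem in $\mathbb R^D$, the last ratio tends to $\int\|\nabla u\|^2/\int u^2$ as $R\to\infty$. If $G$ is complex, it equals this value for every $R$. The infimum of this value over $u$ is the first Dirichlet eigenvalue of the unit ball in $\mathbb R^D$, which is $j_{D/2-1}^2$. ∎
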